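# Non-stationary Bandit Convex Optimization against Adaptive Adversaries: The Price of Unknown Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the losses in Bandit Convex Optimization have total variation $\Delta\ge1$, the minimax dynamic regret is of order $\Delta^{1/3}T^{2/3}$. Existing methods that reach this rate without knowing $\Delta$ assume that the losses are fixed in advance. We determine what is achievable when the losses may react to the past, up to factors polynomial in the dimension and in $\log T$. For convex losses, the Pareto-optimal guarantees are
$$\min\big\{T,\; B+\Delta^{1/3}T^{2/3}+\Delta^{2/5}TB^{-3/5}+\Delta T/B\big\},\qquad \sqrt T\le B\le T .$$
For smooth and strongly convex losses, the last term becomes $\Delta^{2/3}T^{2/3}B^{-1/3}$. Both frontiers are attained in polynomial time. Consequently, no algorithm has sublinear regret for every sublinear $\Delta$. On the other hand, one algorithm is minimax-optimal for all $\Delta\in[1,\sqrt T]$, or all $\Delta\in[1,T^{2/3}]$ under smoothness and strong convexity, and neither range can be extended upwards.

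## 1 Introduction

A firm that sets prices, or an operator who tunes a live system, faces losses that drift, often in response to earlier decisions. Bandit Convex Optimization (BCO) models such problems as a game of $T$ rounds on a convex set $\Theta\subset\mathbb R^d$. In round $t$ an adversary picks a convex loss $f_t$. The learner picks $z_t\in\Theta$ and observes
$$y_t=f_t(z_t)+\xi_t .$$
Our adversary is *adaptive*: $f_t$ may depend on all earlier actions and observations, but not on the learner's randomness in round $t$. An *oblivious* adversary fixes the losses beforehand.

Following Besbes, Gur and Zeevi [2], we measure drift by the total variation $\sum_{t\ge2}\max_{\Theta}|f_t-f_{t-1}|$. The *dynamic regret* of an algorithm is
$$R^{\rm dyn}(T,\Delta)=\sup\ \mathbb E\sum_{t=1}^T\Big(f_t(z_t)-\min_\Theta f_t\Big),$$
where the supremum is over adversaries whose total variation never exceeds $\Delta$. We call $R^{\rm dyn}(T,0)$ the *stationary regret*.

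Alternatively, the losses are unrestricted, the adversary picks a comparator $u_t$ along with $f_t$, and the regret is $\mathbb E\sum_t(f_t(z_t)-f_t(u_t))$. Its worst case is the *switching regret* $R^{\rm swi}(T,S)$ when $u_t$ changes fewer than $S$ times. It is the *path-length regret* $R^{\rm path}(T,P)$ when $\sum_t\|u_t-u_{t-1}\|\le P$.

Liu, Baudry, Zimmert, Rebeschini and Akhavan [1] study all three measures against oblivious adversaries. Their optimal rates require the amount of non-stationarity as an input, and they ask whether this can be avoided. We answer the question for adaptive adversaries. For dynamic regret we also find every achievable trade-off between small and large $\Delta$.

**Notation.** Let $\operatorname{gap}_f(x)=f(x)-\min_\Theta f$. A number is *dyadic* if it lies in $\{1,\frac12,\frac14,\dots\}$. We write $\wedge,\vee$ for minimum and maximum. The symbols $c,C,O(\cdot)$ involve absolute constants, while $\lesssim$ hides factors polynomial in $d$ and $\log T$.

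**Assumptions.** The horizon $T\ge2$ is known and $\Theta$ is the unit Euclidean ball. Given the past, $f_t$ and $z_t$, the noise $\xi_t$ is centered and 1-sub-Gaussian, with a law chosen by the adversary. We consider two classes:

- $\mathcal F_{\rm cvx}$ consists of the continuous convex functions $\Theta\to[-1,1]$.
- $\mathcal F_{\rm sc}$ consists of those that are also $\frac14$-strongly convex and 1-smooth, with zero gradient at the minimizer.

### 1.1 Main contributions

Define
$$\Phi^{\rm cvx}_B(\Delta)=T\wedge\Big(B+\Delta^{1/3}T^{2/3}+\frac{\Delta^{2/5}T}{B^{3/5}}+\frac{\Delta T}{B}\Big),$$
$$\Phi^{\rm sc}_B(\Delta)=T\wedge\Big(B+\Delta^{1/3}T^{2/3}+\frac{\Delta^{2/5}T}{B^{3/5}}+\frac{\Delta^{2/3}T^{2/3}}{B^{1/3}}\Big).$$

Every algorithm with stationary regret $B$ has dynamic regret at least $c\,\Phi_B(\Delta)$ for all $\Delta$ (Theorem 2). Conversely, for every $B\in[\sqrt T,T]$, a polynomial-time algorithm attains $\Phi_B(\Delta)$ for all $\Delta$ at once (Theorems 1 and 4). For example, insisting on stationary regret $\sqrt T$ raises the optimal regret at $\Delta=1$ from $T^{2/3}$ to $T^{7/10}$.

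Unknown total variation thus permits adaptation over a polynomially wide range. An unknown number of switches or path-length does not (Theorem 3).

*Table 1. Results for algorithms with stationary regret $B$. All regret bounds are capped at $T$.*

| | Convex | Smooth, strongly convex |
|---|---|---|
| Dynamic regret (tight) | $\Phi^{\rm cvx}_B(\Delta)$ | $\Phi^{\rm sc}_B(\Delta)$ |
| Variation forcing linear regret (tight) | $B$ | $\sqrt{BT}$ |
| Switching regret (lower bound) | $B+ST/B$ | $B+ST/B$ |
| Path-length regret (lower bound) | $B+T\sqrt{P/B}$ | $B+T(P/B)^{2/3}$ |

### 1.2 Related work

The rate $\Delta^{1/3}T^{2/3}$ for known $\Delta$ is due to [2] for strongly convex losses. Liu et al. [1] obtain it for general convex losses with an inefficient method. They handle unknown $\Delta$ by Bandit-over-Bandit [3], at an additive cost of order $T^{3/4}$.

Optimal tuning-free guarantees are known for multi-armed and contextual bandits [4, 5, 6] and for smooth strongly convex losses [7]. See also [8] for switching regret. All of these concern oblivious adversaries.

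The closest earlier result is by Marinov and Zimmert [9]. They show that no multi-armed bandit algorithm has switching regret of order $\sqrt{ST}$ for all $S$ against adaptive adversaries. Jacobsen et al. [10] ask under what conditions non-trivial tuning-free guarantees remain possible in the face of such lower bounds. To our knowledge, the frontier for total variation was not known even for finitely many arms. For static regret, $\sqrt T$ rates hold against the adversary considered here [11].

Several ingredients come from elsewhere. Our search rule is a relative-error version of the pyramid method of Nemirovski and Yudin [12], which Agarwal et al. [13] brought to stochastic BCO. Multiplying two independent estimates to measure a squared deviation is standard in nonparametric statistics, where limited ranges of adaptation also occur [14]. An informed player who controls the opponent's posterior appears in [15, 16].

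### 1.3 Certificates of optimality

We first reduce BCO to monitoring a few points. A *query* is a pair $(p,g)$ with $p\in\Theta$ and $g$ dyadic. Its *answer* is a number $a\in[-1,1]$. A function $f$ *fits* the answer if $|f(p)-a|\le2g$.

**Proposition 1.** *There are $\Gamma,K\lesssim1$, with $\Gamma\ge12$, and a deterministic polynomial-time rule that chooses each query $(p_j,g_j)$ from the earlier answers, such that:*

1. *If $f\in\mathcal F_{\rm cvx}$ fits the first $j-1$ answers, then $\operatorname{gap}_f(p_j)\le\Gamma g_j$.*
2. *Either $g_j=1$ or $(p_j,g_j)=(p_{j-1},g_{j-1}/2)$.*
3. *If some $f\in\mathcal F_{\rm cvx}$ fits all answers given so far, then every dyadic $\gamma\ge T^{-1/2}$ occurs among $g_1,\dots,g_K$ once $K$ queries have been issued.*

The proof is in Appendix B. The answers certify near-optimality for *every* convex function that fits them. A harmful change of the loss must therefore show at one of the queried points.

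## 2 The SPT algorithm

Sentinels with Paired Tests (SPT) builds a certificate and monitors it. It doubles its exploration budget when it finds too much drift.

Time is divided into *steps*. A step has one round, or *slot*, for each task in Algorithm 1, so it lasts $J\lesssim1$ rounds. A slot with nothing to measure is *idle*: it plays the main task's point and discards the observation. All updates take place between steps.

Let $\lambda=C\log(dT)$, and let $\psi$ clip a number to $[-3\lambda,3\lambda]$. Let $\Lambda$ be a sufficiently large polynomial in $d$ and $\log T$.

> **Algorithm 1 (SPT).** Input: $B\in[\sqrt T,T]$. Let $\gamma$ be the least dyadic number that is at least $B/T$. An *epoch* has a fixed $\gamma$ and consists of *runs*. Each run starts the rule of Proposition 1 afresh.
>
> 1. **Main task.** Play the point of the pending query $(p,g)$. If $g>\gamma$, answer it after $\lceil4\lambda^2/g^2\rceil$ steps with the mean observation, clipped to $[-1,1]$. A query with $g=\gamma$ stays pending. The $i$-th answered query $(p_i,g_i,a_i)$ of the current run is *sentinel* $i$.
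>
> 2. **Check $i$**, for $i\le K$. Play $p_i$ in every $(g_i/\gamma)$-th step after it is answered. Choose $\mu_i\in[a_i-g_i,a_i+g_i]$ that, for every $k$, is within $\gamma+\lambda/\sqrt k$ of the mean of this sentinel's last $k$ check observations.
>
> 3. **Pair test $(\epsilon,i)$**, for dyadic $\epsilon\ge\gamma$ and $i\le K$. Cut the epoch into windows of $2\ell$ steps, where $\ell=\lceil1/(\epsilon^3\gamma T)\rceil$. If sentinel $i$ exists when a window starts, activate the window with probability $\pi_i=\gamma/(g_i\vee\epsilon)$. In an active window, play $p_i$ throughout and score
> $$Z=\psi\big(\sqrt\ell(\bar y_1-\mu_i)\big)\,\psi\big(\sqrt\ell(\bar y_2-\mu_i)\big).$$
> Here $\bar y_1,\bar y_2$ are the means of the two halves, and $\mu_i$ is frozen at the start of the window. If the run ends first, abandon the window with score 0.
>
> 4. **End the run** if $K$ queries have been answered, if some $\mu_i$ does not exist, or if two sentinels violate
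> $$a_j\le a_i+2g_i+(\Gamma+2)g_j. \tag{1}$$
>
> 5. **End the epoch** and double $\gamma$, provided $\gamma<1$, if more than $2\gamma^2T$ of its runs have ended or some pair test's total score in the epoch exceeds $\Lambda\epsilon\gamma T$.

**Design of the pair tests.** An adaptive adversary can wait out a long exploration phase at the cost of one change. The pair tests instead use many short windows, each too noisy to be informative alone.

With budget $B$, the learner can play a point of gap $\epsilon$ about $B/\epsilon$ times. A hidden fluctuation of size $\epsilon$ then adds about $\epsilon B$ to the total score, against noise of order $\sqrt{B/(\epsilon\ell)}$. By reacting to the first half of a window, the adversary can subtract about $\sqrt\ell$ per unit of variation.

The best $\ell$ is therefore the smallest for which the signal exceeds the noise. Hiding then costs variation of order $\epsilon B/\sqrt\ell\approx\epsilon B\wedge\epsilon^{5/2}B^{3/2}$. This explains the last two terms of $\Phi^{\rm cvx}_B$.

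**Theorem 1.** *For every $B\in[\sqrt T,T]$, SPT satisfies $R^{\rm dyn}(T,\Delta)\lesssim\Phi^{\rm cvx}_B(\Delta)$ on $\mathcal F_{\rm cvx}$, simultaneously for all $\Delta\ge0$.*

The proof is in Appendix C. SPT uses $\operatorname{poly}(d,T)$ arithmetic operations.

### 2.1 Lower bounds

**Theorem 2.** *Fix either class and any algorithm, and let $B=R^{\rm dyn}(T,0)$. Then $B\ge c\sqrt T$, and for all $\Delta\ge0$,*
$$R^{\rm dyn}(T,\Delta)\ge c\,\Phi_B(\Delta),$$
*where $\Phi_B$ is the function belonging to the class.*

The adversary hides a sign in the loss and follows the learner's posterior about it. Whenever that posterior becomes slightly informative, a small chance of flipping the sign restores it to uniform. The observations then look stationary, so the learner must keep to its exploration budget.

When only the comparator's movement is counted, the adversary can hide perfectly.

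**Theorem 3.** *In the setting of Theorem 2, for all $S\in\{1,\dots,T\}$ and $P\ge0$,*
$$R^{\rm swi}(T,S)\ge c\big[T\wedge(B+ST/B)\big],\qquad R^{\rm path}(T,P)\ge c\big[T\wedge(B+T(P/B)^{\nu})\big],$$
*where $\nu=\frac12$ for $\mathcal F_{\rm cvx}$ and $\nu=\frac23$ for $\mathcal F_{\rm sc}$.*

For instance, switching regret $O(\sqrt{S_0T})$ at $S_0$ forces regret of order $T\wedge\sqrt{ST}\sqrt{S/S_0}$ at every $S\ge S_0$. Both theorems are proved in Appendix D, using 1-Lipschitz losses.

### 2.2 Parameter-free guarantees

The following corollary also uses Theorem 4 from the next section.

**Corollary 1.** *In neither class does any algorithm have dynamic regret $o(T)$ for every $\Delta=o(T)$. For $1\le\Delta_0\le\Delta_1\le T$, an algorithm with $R^{\rm dyn}(T,\Delta)\lesssim\Delta^{1/3}T^{2/3}$ on all of $[\Delta_0,\Delta_1]$ exists if and only if*
$$\Delta_1\lesssim\sqrt{\Delta_0T}\quad(\mathcal F_{\rm cvx}),\qquad\qquad\Delta_1\lesssim\Delta_0^{1/3}T^{2/3}\quad(\mathcal F_{\rm sc}).$$

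*Proof.* If $B=o(T)$, then $\Delta=\sqrt{BT}$ is $o(T)$ and forces linear regret in both classes.

For the second claim, put $B_0=\Delta_0^{1/3}T^{2/3}\ge T^{2/3}$. The first three terms of $\Phi_{B_0}(\Delta)$ are at most $\Delta^{1/3}T^{2/3}$ on $[\Delta_0,T]$. The fourth obeys this bound exactly up to the stated threshold. This proves sufficiency.

Conversely, the guarantee at $\Delta_0$ implies $B\lesssim B_0$. Apply Theorem 2 at $\Delta_1\wedge B_0$ in the convex case, and at $\Delta_1\wedge\sqrt{B_0T}$ in the other. It shows that this minimum is $\lesssim$ the threshold. If the minimum is $\Delta_1$, we are done. Otherwise we get $T\lesssim\Delta_0$, and the claim is trivial. ∎

In particular, the Bandit-over-Bandit guarantees of [1] cannot hold against adaptive adversaries for any algorithm.

The frontier $\Phi^{\rm cvx}_B$ is also exact for bandits with $k\ge3$ arms, up to $\operatorname{poly}(k,\log T)$ factors. The upper bound uses convexity only in Lemma 1, which can be replaced by evaluating every arm. The lower bound needs only three actions.

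## 3 Two-scale tests for strongly convex losses

With curvature, a probe at distance $h$ from the minimizer costs only $O(h^2)$. The learner can therefore run the first half of a test cheaply in *every* window. It replaces the second half by one large probe, made rarely and without warning. The adversary must then pay to hide in all windows.

> **Algorithm 2 (SPT+).** Run SPT with two additions.
>
> 1. Also end a run if two of its queries satisfy $\|p_i-p_j\|^2>16\Gamma(g_i+g_j)$.
>
> 2. Add a **two-scale test $(\epsilon,k)$** for each coordinate $k\le d$ and each dyadic $\epsilon\ge\gamma$ with $\epsilon^3\gamma T\ge1$. Set
> $$w=\lceil1/(\epsilon^2\gamma^2T)\rceil\le\epsilon/\gamma,\qquad\pi=w\gamma/\epsilon,\qquad\kappa=\pi\sqrt{\gamma\epsilon/w}.$$
> Cut the epoch into windows of $w+1$ steps, and let $x$ be the main point at the start of a window. A *probe of radius $\rho$* plays $(1-\rho)x+\rho\chi e_k$ with a fresh uniform sign $\chi$, and returns $\chi y$.
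>
>    - In the first $w$ steps, probe at radius $\sqrt\gamma$. Let $U$ be the sum of the returns divided by $\sqrt w$.
>    - In the last step, toss a fresh coin in the test's slot. With probability $\pi$, probe at radius $\sqrt\epsilon$ and score $\psi(U)$ times the return. Otherwise stay idle and score 0.
>    - If $\gamma<1$ and the total score exceeds $\Lambda'\kappa\epsilon T$, end the epoch and double $\gamma$.

Here $\Lambda'$ is a sufficiently large polynomial in $d$ and $\log T$, chosen after $\Lambda$.

**Theorem 4.** *For every $B\in[\sqrt T,T]$, SPT+ satisfies $R^{\rm dyn}(T,\Delta)\lesssim\Phi^{\rm sc}_B(\Delta)$ on $\mathcal F_{\rm sc}$, simultaneously for all $\Delta\ge0$.*

The proof is in Appendix E.

## 4 Conclusion

Against adaptive adversaries, the stationary regret of an algorithm determines the best dynamic regret it can have at every level of variation. We found this relation for two classes of losses and attained it in polynomial time.

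Three questions remain. We have not optimized the dependence on $d$. For switching and path-length regret we proved only lower bounds. Finally, the lower bounds use binary observations that the adversary can see. The frontier may be different if the noise law is known to be Gaussian, or if the adversary sees only the actions.

## A Definitions

These definitions are used in Appendices C and E. We assume $\Delta\le T$, since otherwise the upper bounds are trivial. We ignore a final incomplete step, which costs at most $2J$.

**Steps.** Let $F_n$ be the loss in the first round of step $n$, and let $x_n$ be the main point. Let $v_n$ be the variation from that round to the first round of the next step, or to the end of the game. Then $\sum_nv_n\le\Delta$, and every loss of step $n$ is uniformly within $v_n$ of $F_n$. For a window $W$, put $v_W=\sum_{n\in W}v_n$.

For the sentinels present at step $n$, define the *residual* $r_{n,i}=F_n(p_i)-\mu_i$, with $\mu_i$ as at the start of the step. Define the *misfit*
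$$D_n=\max\{|F_n(p_i)-a_i|:\ F_n\text{ does not fit }a_i\},\qquad\max\emptyset=0.$$

**Pieces.** In an epoch with parameter $\gamma$, put $N=\gamma^2T\ge1$. Every pair test has $\ell\le\gamma^{-2}\le T$. The epoch has at most $3N$ runs, so its list of queries changes $\lesssim N$ times.

For $v\ge\gamma$, cut the epoch at these changes, including the ends of runs. Cut it further, greedily, so that each interval $[n_1,n_2]$ satisfies $v_{n_1}+\dots+v_{n_2-1}\le v$. The resulting intervals are the *$v$-pieces*, and there are $\lesssim N+\Delta/v$ of them. The *age* of step $n$ in its piece is $\tau=n-n_1+1$.

**The good event.** Let $\mathcal G$ be the event that both of the following hold.

- In every slot, the noise in any $k$ consecutive non-idle rounds sums to at most $\lambda\sqrt k$ in absolute value. For probes, "noise" means the return minus its conditional mean.
- Every martingale named below is at all times $\lesssim1+\sqrt V$ in absolute value. For sub-Gaussian increments, $V$ is the sum of their variance proxies. For increments $\lesssim1$, it is the sum of their conditional variances.

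Apply the sub-Gaussian Azuma inequality and Freedman's inequality, with a union bound over slots, epochs, starting steps, $k$ and doubling ranges of $V$. This gives $\mathbb P(\mathcal G^c)\le1/T$. On $\mathcal G$, each sum of $[0,1]$-valued variables used below agrees with the sum of its conditional means up to a factor 2 and an additive term $\lesssim1$.

## B Proof of Proposition 1

Let $\theta=d^{-9/2}/2000$. We use the following lemma, proved afterwards.

**Lemma 1.** *Let $\phi$ be continuous and convex on $\Theta$, with $\max\phi-\min\phi\le2$ and $\min\phi\ge\delta$ for a known $\delta\in(0,1]$. A deterministic polynomial-time method, given values of $\phi$ within factors $1\pm\theta$, evaluates at most $\operatorname{poly}(d)\log(10/\delta)$ points of $\Theta$. One of them satisfies $\phi(p)\le1.5\min\phi$.*

*Proof of Proposition 1.* The rule works in levels $k=0,1,\dots$, starting from $L_0=-2$. We maintain
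$$5^{-k}\le\min f-L_k\le3\cdot0.51^k\tag{2}$$
for every $f$ that fits the answers of earlier levels.

Level $k$ runs Lemma 1 on $\phi=f-L_k$ with $\delta=5^{-k}$. To evaluate $p$, it issues $(p,1),(p,\frac12),\dots$ until the answer $a$ satisfies $4g\le\theta(a-L_k)$. It then returns $\tilde\phi=a-L_k$. This gives property 2.

If $f$ fits, then $|\tilde\phi-\phi(p)|\le\theta\tilde\phi/2$, and so $|\tilde\phi-\phi(p)|\le\theta\phi(p)$. The least returned value $M$ of the level therefore lies between $(1-\theta)\min\phi$ and $1.5(1+\theta)\min\phi$. Setting $L_{k+1}=L_k+M/2$ preserves (2).

Suppose $(p,g)$ is issued with $g<1$. The answer $a'$ to $(p,2g)$ then satisfied $a'-L_k<8g/\theta$. Every $f$ that fits the earlier answers has
$$\operatorname{gap}_f(p)\le f(p)-L_k\le8g/\theta+4g.$$
Property 1 follows with $\Gamma=12/\theta$, since it is trivial for $g=1$.

After $O(\log T)$ levels, (2) gives $\min\phi\le\gamma$. The evaluation that returns $M$ then ends with $g\le\theta M/4\le\gamma$. Until a query with $g=\gamma$ is issued, each evaluation takes $O(\log T)$ queries. This proves property 3. ∎

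*Proof of Lemma 1.* Assume $d\ge2$, adding a dummy coordinate if necessary. We maintain an ellipsoid, initially $\Theta$, and work in coordinates in which it is the unit ball. Put $s=1/(4d)$ and $\eta=s/\sqrt d$.

Each iteration finds a unit vector $e$ with the following property: every $y\in\Theta$ with $\|y\|\le1$ and $\langle y,e\rangle\ge2s$ satisfies $\phi(y)\ge0.8\,\phi(p)$ for some evaluated point $p$.

**The search.** Evaluate the points $\pm se_i$, and let the *apex* $p$ be the one with the largest returned value. While $\|p\|>s/(2\sqrt d)$, evaluate the *base points*
$$b=(1-\eta^2)p\pm\eta\|p\|u_i,$$
where $u_1,\dots,u_{d-1}$ is an orthonormal basis of $p^\perp$. If one returns a larger value than $p$, make it the apex. Otherwise stop.

Since $\|b\|^2\le(1-\eta^2/2)\|p\|^2$, there are $O(d^3\log d)$ moves. All these points have norm at most $s$. If one lies outside $\Theta$, we do not evaluate it. We end the iteration with the normal $e$ of a separating hyperplane, for which the property is vacuous.

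**Extrapolation.** Suppose $y\in\Theta$ and $y-p=\sum_bc_b(p-b)$, where $c_b\ge0$ and no $b$ returned more than $p$. Put $\Sigma=\sum_bc_b$. Then $\phi(b)\le(1+3\theta)\phi(p)$, and convexity gives
$$\phi(y)\ge(1+\Sigma)\phi(p)-\sum_bc_b\phi(b)\ge(1-3\theta\Sigma)\phi(p).$$
It therefore suffices to find such a representation with $\Sigma\le128d^{9/2}$.

If the search stops because no base point is higher, take $e=p/\|p\|$. Let $\|y\|\le1$ and $\langle y,e\rangle\ge2s$, so that $a=\langle y-p,e\rangle\in[s,1]$. Matching the $e$-coordinate requires $\Sigma=a/(\eta^2\|p\|)\le128d^{9/2}$. With this total weight, the base points generate every vector of $p^\perp$ whose coordinates have $\ell_1$-norm at most $a/\eta$. As $a/\eta\ge\sqrt d$, the representation exists.

Otherwise $\|p\|\le s/(2\sqrt d)$. The convex hull of the points $\pm se_i$ then contains the ball of radius $s/(2\sqrt d)$ about $p$, and none of them returned more than $p$. Every $y$ in the unit ball has a representation with $\Sigma=4\sqrt d/s$, so any $e$ works.

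**Volume.** The set $\{\|y\|\le1,\ \langle y,e\rangle\le1/(2d)\}$ lies in an explicit ellipsoid of relative volume at most $e^{-c/d}$ (the shallow-cut lemma, [17, Section 3.3]). We move to that ellipsoid.

Let $x^*$ minimize $\phi$. On $x^*+\frac\delta{10}(\Theta-x^*)$ we have $\phi\le1.2\min\phi$. After $O(d^2\log(10/\delta))$ iterations the ellipsoid has smaller volume than this set, so one of its points has been cut. The corresponding apex satisfies $\phi(p)\le1.5\min\phi$. ∎

## C Details and proofs for SPT

We prove Theorem 1 first and the supporting lemmas afterwards.

### C.1 Proof of Theorem 1

The event $\mathcal G^c$ contributes at most 2 to the regret. On $\mathcal G$, Lemma 4(a) shows that an epoch with $\gamma^3T\ge\Delta$ never ends. Each of the $O(\log T)$ epochs therefore satisfies
$$B\le\gamma T\le2B+2\Delta^{1/3}T^{2/3}.\tag{3}$$

Every round of step $n$ plays the point of a query $(p,g)$ of the current run. By Lemma 2, its regret is at most $4\Gamma(g+D_n)+2v_n$. Call $g$ the *charge* of the round. Within an epoch the charges are bounded as follows.

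- The main task is charged at most $5\lambda^2/\gamma$ for each of its $\lesssim N$ queries with $g>\gamma$, and $\gamma$ per step otherwise. The total is $\lesssim\gamma T$. The same holds for idle slots.
- Each check is charged at most $\gamma T$.
- A window of a pair test has conditional expected charge at most $2\ell\pi_ig_i\le2\ell\gamma$. These bounds sum to at most $3\gamma T$ per test.

By (3), the expected total charge is $\lesssim B+\Delta^{1/3}T^{2/3}$. The terms $v_n$ contribute $\lesssim\Delta\le\Delta^{1/3}T^{2/3}$.

For every dyadic $\epsilon\ge\gamma$, Lemma 4(b) and the definition of $\ell$ give
$$\sum_{n\in\text{epoch}}D_n\lesssim\epsilon T+\frac\Delta\gamma+\frac{\Delta T}{(\epsilon\gamma T)^{3/2}}.$$
Take the least dyadic $\epsilon\ge\gamma\vee\Delta^{2/5}B^{-3/5}$. If there is none, then $\Phi^{\rm cvx}_B(\Delta)=T$ and the theorem is trivial. Otherwise (3) shows that the right-hand side is $O(B+\Delta^{1/3}T^{2/3}+\Delta^{2/5}TB^{-3/5}+\Delta T/B)$. The regret is also at most $2T$. ∎

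### C.2 Gaps and residuals

**Lemma 2.** *At step $n$, every answered or pending query $(p_j,g_j)$ of the current run satisfies $\operatorname{gap}_{F_n}(p_j)\le4\Gamma(g_j+D_n)$.*

*Proof.* If $D_n=0$, this is property 1 of Proposition 1. Otherwise let $i$ index the first answer that $F_n$ does not fit. Then $g_i\le D_n/2$, and property 1 gives $a_i\le\min F_n+\Gamma g_i+D_n$.

For an answered query $j$, we have $F_n(p_j)\le a_j+2g_j+D_n$. Together with (1), this gives
$$\operatorname{gap}_{F_n}(p_j)\le(\Gamma+4)g_j+(\Gamma+2)g_i+2D_n\le2\Gamma(g_j+D_n).$$
By property 2, the pending query either has $g_j=1$ or repeats an answered point with $g_{j-1}=2g_j$. The claim follows in both cases. ∎

**Lemma 3.** *On $\mathcal G$, if step $n$ has age $\tau$ in a $v$-piece, then*
$$\frac\gamma{g_i}\big(|r_{n,i}|-2v\big)_+^2\le\frac{16\lambda^2}\tau,\qquad\text{and hence}\qquad\frac\gamma{g_i}r_{n,i}^2\le8v^2+\frac{32\lambda^2}\tau.$$

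*Proof.* If $\tau\le g_i/\gamma$, use $|r_{n,i}|\le3$. Otherwise the last
$$k=\lfloor(\tau-1)\gamma/g_i\rfloor\ge\tau\gamma/(4g_i)$$
check observations lie in the piece. Their mean is within $v+\lambda/\sqrt k$ of $F_n(p_i)$ and within $\gamma+\lambda/\sqrt k$ of $\mu_i$. As $\gamma\le v$, we get $|r_{n,i}|\le2v+2\lambda/\sqrt k$. ∎

### C.3 Guarantees for one epoch

**Lemma 4.** *On $\mathcal G$, every epoch satisfies the following.*

*(a) If $\Delta\le\gamma^3T$, then at most $2N$ runs end and no pair test exceeds its threshold.*

*(b) For every dyadic $\epsilon\ge\gamma$, with the corresponding $\ell$, we have $\sum_nD_n\lesssim\epsilon T+\sqrt\ell\,\Delta/\gamma$.*

*Proof.* **The score of a pair test.** Fix $(\epsilon,i)$ and put $I=\epsilon\gamma T\ge N$. For a window starting at step $n_0$ while sentinel $i$ exists, put $\rho=\sqrt\ell\,r_{n_0,i}$. Let
$$A=\sum_{\text{such windows so far}}\pi_i\,(\rho^2\wedge1),$$
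and let $Y$ be the total score so far. We claim that at all times
$$A\lesssim Y_++I+\sqrt\ell\,\Delta\qquad\text{and}\qquad Y\lesssim A+I+\sqrt\ell\,\Delta,\tag{4}$$
with hidden factors independent of $\Lambda$.

In an active window $W$, let $\zeta_1,\zeta_2$ be the noise sums of the two halves, divided by $\sqrt\ell$. Rounds that are not played contribute zero. On $\mathcal G$, both are at most $\lambda$ in absolute value. Define
$$Z^0=\psi(\rho+\zeta_1)\,\psi(\rho+\zeta_2).$$

A completed window has $|Z-Z^0|\le6\lambda\sqrt\ell\,v_W$. At most $3N$ windows are abandoned or unfinished, and each has $|Z^0|\le9\lambda^2$. Hence $|Y-\sum Z^0|\lesssim N+\sqrt\ell\Delta$.

If $|\rho|>2\lambda$, then $Z^0\in[\lambda^2,9\lambda^2]$. Otherwise no clipping occurs, and
$$Z^0=\rho^2+\big[\rho\zeta_1+\psi(\rho+\zeta_1)\zeta_2\big].$$
The brackets sum to a martingale in which each noise variable has a predictable coefficient of size at most $3\lambda/\sqrt\ell$.

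The activation probabilities sum to at most $1+\gamma T/(\epsilon\ell)\le1+I^2$. So $\lesssim I^2$ windows are active, and the martingale is $\lesssim I$ in absolute value.

Apart from the brackets, each $Z^0$ lies between $\rho^2\wedge1$ and $9\lambda^2(\rho^2\wedge1)$. Finally, $\rho$ is determined before the activation coin is tossed. The sum of $\rho^2\wedge1$ over active windows therefore agrees with $A$ up to a factor 2 and an additive term $\lesssim1$. This proves (4).

**Part (a).** Consider a run with variation at most $\gamma/2$, and let $f$ be its first loss. On $\mathcal G$, each answer has $|a_i-f(p_i)|\le g_i$, and $f(p_i)$ is a valid choice of $\mu_i$. Property 1 of Proposition 1 implies (1). Property 3 implies that fewer than $K$ queries are answered. Such a run cannot end, so at most $2\Delta/\gamma\le2N$ runs end.

To bound $A$, use the $\gamma$-pieces, of which there are $\lesssim N$. The first window starting in a piece contributes at most 1. The $k$-th one after it starts at age at least $2k\ell$. Since $\pi_i\le\gamma/g_i$, Lemma 3 bounds its contribution by $8\ell\gamma^2+16\lambda^2/k$. Thus $A\lesssim N$.

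Also $\sqrt\ell\Delta\le\Delta/\gamma\le N$. By (4), $Y\lesssim I$, so $Y\le\Lambda I$ when $\Lambda$ is large enough.

**Part (b).** The stopping rule gives $Y\le\Lambda I+9\lambda^2$. By (4), $A\lesssim I+\sqrt\ell\Delta$ for every $i$.

Let $\nu_i$ be any points of $[a_i-g_i,a_i+g_i]$. If $F_n$ does not fit $a_i$, then
$$|F_n(p_i)-\nu_i|\ge g_i\vee\tfrac12|F_n(p_i)-a_i|.$$
Separating the cases in which the left-hand side is at most $\epsilon$ and larger than $\epsilon$, we get
$$\gamma D_n\le2\gamma\epsilon+2\sum_i\pi_i\big(F_n(p_i)-\nu_i\big)^2.\tag{5}$$

Put $\sigma=\ell^{-1/2}\ge\gamma$ and use the $\sigma$-pieces. There are $\lesssim N+\sqrt\ell\Delta$ of them.

For a step of age $\tau\le4\ell$, take $\nu_i$ to be the current $\mu_i$. By Lemma 3, the $i$-th term of (5) is at most $8\sigma^2+32\lambda^2/\tau$. These bounds sum to $\lesssim1$ per piece.

For a step of age $\tau>4\ell$, its window $W$ starts at a step $n_0$ of the same piece, with age at least $\tau/2$. Take $\nu_i$ to be the value of $\mu_i$ at $n_0$. We have $|F_n-F_{n_0}|\le\sigma\wedge v_W$, and every real $r$ satisfies $r^2\le8(r^2\wedge\sigma^2)+2(|r|-2\sigma)_+^2$. Lemma 3 then gives
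$$\pi_i\big(F_n(p_i)-\nu_i\big)^2\le16\pi_i\big(r_{n_0,i}^2\wedge\sigma^2\big)+\frac{128\lambda^2}\tau+2\sigma v_W.$$
Summed over steps, the first term gives at most $32A$. The second gives $\lesssim1$ per piece, and the third gives at most $4\sqrt\ell\Delta$.

Summing (5) now yields $\gamma\sum_nD_n\lesssim I+\sqrt\ell\Delta$, which is (b). ∎

## D Proofs of lower bounds

**Hard functions.** Fix $\epsilon\in(0,1]$. For $\mathcal F_{\rm cvx}$, let
$$f_0(x)=\tfrac1{16}\big(|x_1|+3(|x_1|-\epsilon)_+\big),\qquad q(x)=\tfrac18\big((-\epsilon)\vee(x_1\wedge\epsilon)\big),\qquad u=\epsilon e_1.$$
For $\mathcal F_{\rm sc}$, let
$$f_0(x)=\tfrac14\|x\|^2,\qquad q(x)=\tfrac\epsilon8\sin(x_1/\sqrt\epsilon),\qquad u=\tfrac18\sqrt\epsilon\,e_1.$$

For $|a|\le\frac54$, the function $f_0+aq$ belongs to the class and is at most $\frac12$ in absolute value. In the first case its successive slopes are $\frac1{16}(-4,\,2a-1,\,2a+1,\,4)$. In the second, its Hessian has eigenvalues in $[\frac{11}{32},\frac{21}{32}]$ and its minimizer over $\mathbb R^d$ has norm at most $\frac5{16}$.

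In both cases $\min f_0=f_0(0)=0$, and
$$|q|\le\frac\epsilon8,\qquad q^2\le\epsilon f_0,\qquad(f_0+aq)(-\operatorname{sign}(a)u)\le-\frac\epsilon{150}\quad\text{for }\tfrac34\le|a|\le\tfrac54.\tag{6}$$
In the convex case we also have $|q|\le2f_0$.

The observation $y_t$ takes values $\pm1$ and has mean $f_t(z_t)$, so the noise is 1-sub-Gaussian. The *history* consists of the actions, the observations and the learner's randomness. Let $\mathbb P_0$ be its law when every loss is $f_0$. Then $\mathbb E_0\sum_tf_0(z_t)\le B$.

**Controlling the posterior.** The adversary keeps a sign $\omega_t$, initially uniform. Let $m_t$ and $m_t'$ be its conditional means given the history before and after $y_t$. We use the losses $f_0+\omega_tq$ or $f_0+(\omega_t-m_t)q$. For either choice, Bayes' rule gives
$$m_t'-m_t=\frac{y_t\,q(z_t)(1-m_t^2)}{1+y_t\bar f_t},$$
where $\bar f_t\in[-\frac12,\frac12]$ is the mean of $y_t$ given the history and $z_t$. This is a martingale difference of size at most $2|q(z_t)|$.

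Given a threshold $b>0$, the adversary *resets* whenever $|m_t'|\ge b$. At a reset, if $\omega_t=\operatorname{sign}(m_t')$, it flips the sign with probability $|m_t'|/(1+|m_t'|)$. The sign changes in no other way.

Given the history, a reset causes a flip with probability $|m_t'|/2$, and it makes $m_{t+1}=0$. Hence $|m_t|\le b$ always. Telescoping $m_t^2$ and $|m_t|$ gives
$$\mathbb E\sum_{\text{resets}}(m_t')^2\le4\,\mathbb E\sum_tq(z_t)^2,\qquad\sum_{\text{resets}}|m_t'|\le2\sum_t|q(z_t)|.\tag{7}$$
Both bounds also hold on an initial segment of rounds, provided the inclusion of round $t$ is decided from the history before $y_t$.

### D.1 Proof of Theorem 2

Throughout this proof $f_t=f_0+\omega_tq$. By definition, $R^{\rm dyn}(T,\Delta)\ge B$.

**The minimax term.** This part is known [1, 2], and we include a short proof. Make no resets, and redraw the sign independently every $k=\lceil1/(5\epsilon^2)\rceil$ rounds. Then $\mathbb Em_t^2\le(k-1)\epsilon^2/16\le1/80$.

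By (6), $f_0+mq\ge-\epsilon m^2/4$ for every $m$. The regret is therefore at least $\epsilon T(\frac1{150}-\frac1{320})\ge\epsilon T/300$. The variation is at most $2\epsilon^3T$, and it is zero when $\epsilon=(5T)^{-1/2}$. Hence $B\ge c\sqrt T$ and $R^{\rm dyn}(T,\Delta)\ge c(T\wedge\Delta^{1/3}T^{2/3})$.

**The last two terms.** Use resets with $b=1/(10\sqrt{\epsilon B})$, and let $\mathbb P_1$ be the resulting law. Bound each conditional Kullback–Leibler divergence by the $\chi^2$-divergence. For the laws of the history, this gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\tfrac43\,\mathbb E_0\sum_tm_t^2q(z_t)^2\le\tfrac43b^2\epsilon B=\tfrac1{75}.$$
Let $E=\{\sum_tf_0(z_t)\le10B\}$. Markov's inequality gives $\mathbb P_0(E)\ge0.9$, and Pinsker's inequality gives $\mathbb P_1(E)\ge0.8$.

Consider the rounds $t$ with $\sum_{s\le t}f_0(z_s)\le10B$. On them, $\sum q(z_t)^2\le10\epsilon B$ and $\sum|q(z_t)|\le Q$, where
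$$Q=20B\quad(\mathcal F_{\rm cvx}),\qquad\qquad Q=\sqrt{10\epsilon BT}\quad(\mathcal F_{\rm sc}).$$
At a reset, $|m_t'|\le(m_t')^2/b$. By (7), the expected number of flips in these rounds is at most
$$M=200(\epsilon B)^{3/2}\wedge Q.$$
So with probability at least $0.7$, the event $E$ holds and there are at most $10M$ flips in all.

Modify the adversary so that it never makes more than $10M$ flips. This changes nothing on that event, and the variation is now always at most $3\epsilon M$. On the event, (6) bounds the regret from below by
$$\frac{\epsilon T}{150}-\sqrt{10\epsilon BT}\ge\frac{\epsilon T}{300},\qquad\text{provided }\epsilon\ge10^6B/T.$$
Off the event, dynamic regret is nonnegative. If $\epsilon<10^6B/T$, we use $R^{\rm dyn}(T,\Delta)\ge B$ instead. Thus $R^{\rm dyn}(T,\Delta)\ge c\epsilon T$ whenever $3\epsilon M\le\Delta$.

This condition holds for each of the following choices:

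- $\epsilon=c(1\wedge\Delta^{2/5}B^{-3/5})$, in both classes;
- $\epsilon=c(1\wedge\Delta/B)$, in $\mathcal F_{\rm cvx}$;
- $\epsilon=c(1\wedge\Delta^{2/3}(BT)^{-1/3})$, in $\mathcal F_{\rm sc}$.

Taking the largest of the resulting bounds completes the proof. ∎

### D.2 Proof of Theorem 3

Use resets with $b=\frac14$, the losses $f_t=f_0+(\omega_t-m_t)q$, and the comparator $u_t=-\omega_tu$. After $M=\lceil128\epsilon B\rceil$ resets, switch permanently to $f_t=f_0$ and $u_t=0$.

Given the history, $f_t$ has mean exactly $f_0$. The history therefore has law $\mathbb P_0$, and the learner's expected loss is nonnegative.

By (7), the expected number of resets is at most $64\epsilon B$. So with probability at least $\frac12$ the permanent switch never occurs. By (6), the comparator's loss is at most $-\epsilon/150$ before the switch, and it is zero afterwards. The regret is at least $\epsilon T/300$.

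The comparator changes at most $M$ times and has path-length at most $2M\|u\|$. If $\epsilon\ge B/T$, then $\epsilon B\ge c$ by Theorem 2, so $M+1\le C\epsilon B$. In that case $\epsilon=c(1\wedge S/B)$ respects the switching budget, and $\epsilon=c(1\wedge(P/B)^\nu)$ respects the path-length budget.

Both regrets are also at least $B$, by considering stationary losses. This covers the case $\epsilon<B/T$. ∎

## E Proofs for SPT+

For $f\in\mathcal F_{\rm sc}$ with minimizer $x^*$, the quantities $\operatorname{gap}_f(x)$, $\|x-x^*\|^2$ and $\|\nabla f(x)\|^2$ agree up to constant factors. In particular,
$$\operatorname{gap}_f(z)\le C\big(\operatorname{gap}_f(x)+\|z-x\|^2\big).\tag{8}$$

If $f$ fits the answers of a run, property 1 of Proposition 1 gives $\|p_j-x^*\|^2\le8\Gamma g_j$ for every query. The added rule for ending a run then does not apply. Lemmas 2–4 therefore remain valid.

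### E.1 Proof of Theorem 4

Work on $\mathcal G$, fix an epoch, and let $X=\sum_n\operatorname{gap}_{F_n}(x_n)$. Lemma 2, Lemma 4(b) and the bound on the main task's charge give, for every dyadic $\epsilon\ge\gamma$,
$$X\lesssim\epsilon T+\sqrt\ell\,\Delta/\gamma.\tag{9}$$

Now suppose that $\epsilon^3\gamma T\ge1$. For each completed window of the two-scale test, let $F$ and $x$ be the loss $F_n$ and main point of its first step. Put
$$E_k=w\sum_{\text{windows}}(\partial_kF(x))^2,\qquad\mathrm{err}=\epsilon T+\Delta\sqrt{w/(\gamma\epsilon)}.$$

The main point changes $\lesssim N$ times, so $X$ differs from $(w+1)\sum_{\text{windows}}\operatorname{gap}_F(x)$ by $\lesssim wN+w\Delta$. Since $w\le\epsilon/\gamma$, we have $wN\le\gamma T$ and $w\le\sqrt{w/(\gamma\epsilon)}$. Hence
$$X\lesssim\sum_kE_k+\mathrm{err},\qquad E_k\lesssim X+\mathrm{err}.\tag{10}$$

**No unnecessary doubling.** Let $\Delta\le\gamma^3T$. Then (9) with $\epsilon=\gamma$ gives $X\lesssim\gamma T$, and every two-scale test has $\mathrm{err}\le2\epsilon T$. By (10) and Lemma 5, its score is $\lesssim\kappa\epsilon T$. This is below the threshold when $\Lambda'$ is large enough. So (3) continues to hold.

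**Bounding $X$.** For general $\Delta$, the stopping rule keeps the score $\lesssim\kappa\epsilon T$. Indeed, a single score is $\lesssim1$, and $\kappa\epsilon T\ge\sqrt{\gamma T/\epsilon}\ge1$. Lemma 5 and (10) give $X\lesssim\mathrm{err}$.

If instead $\epsilon^3\gamma T<1$, use (9) with $\ell\le2/(\epsilon^3\gamma T)$. In both cases,
$$X\lesssim\epsilon T+\frac{\Delta T}{(\epsilon\gamma T)^{3/2}}+\frac{\Delta}{\sqrt{\epsilon\gamma}}.$$
Take the least dyadic $\epsilon\ge\gamma\vee\Delta^{2/5}B^{-3/5}\vee\Delta^{2/3}(BT)^{-1/3}$. If there is none, the theorem is trivial. Otherwise (3) and $X\le2T$ yield $X\lesssim\Phi^{\rm sc}_B(\Delta)$.

**The other slots.** By (8) and the added rule for ending runs, the gap of sentinel $i$ under $F_n$ is $\lesssim\operatorname{gap}_{F_n}(x_n)+g_i+g$. Here $g$ belongs to the pending query. The last two terms are charges, which were bounded in Appendix C.1.

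A probe of radius $\rho$ has gap $O(\operatorname{gap}_{F_n}(x_n)+\rho^2)$, unless the main point has changed during its window. That exception affects $\lesssim wN\le\gamma T$ steps. The conditional means of $\rho^2$ sum to at most $2\gamma T$ per test.

The expected regret is therefore $\lesssim\mathbb E\sum_{\text{epochs}}(X+\gamma T)+\Delta\lesssim\Phi^{\rm sc}_B(\Delta)$. ∎

### E.2 The score of a two-scale test

**Lemma 5.** *On $\mathcal G$, the total score $Y$ of test $(\epsilon,k)$ satisfies at all times*
$$E_k\lesssim Y_+/\kappa+\mathrm{err},\qquad Y/\kappa\lesssim E_k+\mathrm{err},$$
*with hidden factors independent of $\Lambda'$.*

*Proof.* Fix a completed window $W$, and put $a=\partial_kF(x)$ and $v=v_W\wedge2$. Let $G^\rho(f)$ be the mean return of a probe of radius $\rho$ under the loss $f$. By smoothness,
$$G^\rho(f)=\rho\,\partial_kf(x)+O(\rho^2).$$
Every loss $f$ in the window satisfies $|G^\rho(f)-G^\rho(F)|\le v$. Taking $\rho=\sqrt{v/2}$ shows that $\partial_kf(x)=a+O(\sqrt v)$. Hence
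$$U=\sqrt{w\gamma}\,\big(a+O(\sqrt\gamma+\sqrt v)\big)+\zeta,$$
where $\zeta$ is the noise sum divided by $\sqrt w$. On $\mathcal G$ we have $|\zeta|\le\lambda$. Since $w\gamma\le1$ and $|a|\le2$, it follows that $\psi(U)=U$.

The loss $f$ in the window's last slot is chosen before the coin is tossed. The conditional mean of the score is therefore
$$\pi UG^{\sqrt\epsilon}(f)=\kappa w\big(a+O(\sqrt\epsilon+\sqrt v)\big)\big(a+O(\sqrt\epsilon)\big)+\pi\zeta G^{\sqrt\epsilon}(F)+O(\pi\lambda v).$$
We sum the three terms over windows.

- The product of the two brackets lies between $\frac12a^2-O(\epsilon+v)$ and $2a^2+O(\epsilon+v)$. The first terms thus sum to between $\frac12\kappa E_k$ and $2\kappa E_k$, up to an error $O(\kappa(\epsilon T+w\Delta))=O(\kappa\cdot\mathrm{err})$.
- The second terms form a martingale, because $G^{\sqrt\epsilon}(F)$ is fixed at the start of the window. Its size is $\lesssim1+\pi\sqrt{T/w}\le1+\sqrt{\gamma T/\epsilon}$.
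- The third terms sum to $\lesssim\pi\Delta=\kappa\Delta\sqrt{w/(\gamma\epsilon)}$.

Finally, the scores differ from their conditional means by two martingales, one from the coins and one from the noise of the large probes. The coin probabilities sum to at most $\gamma T/\epsilon$, so both are $\lesssim1+\sqrt{\gamma T/\epsilon}$ in absolute value.

The choice of $w$ ensures $1\le\sqrt{\gamma T/\epsilon}\le\kappa\epsilon T$. All errors are therefore $\lesssim\kappa\cdot\mathrm{err}$. ∎
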